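\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=25mm]{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{exa}[thm]{Example}
\DeclareMathOperator{\Ex}{E}
\DeclareMathOperator{\Va}{V}
\DeclareMathOperator{\Pb}{P}
\DeclareMathOperator{\Cov}{Cov}
\allowdisplaybreaks

\begin{document}
\title[Sharp inequalities for the dispersion of an asymmetric loss]{Minimizing the expected value of a convex asymmetric loss and sharp inequalities for the dispersion of the loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a piecewise linear loss and a symmetric unimodal prediction error, the correction that minimizes the expected loss is known to lower the variance of the loss. We show that it lowers every convex measure of dispersion about the mean, monotonically along the correction, and we determine all convex asymmetric losses with this property. They include the asymmetric power, Huber and LINEX losses. For power losses we give sharp lower bounds for the reduction of the variance. We also remove unimodality: the variance inequality holds for all symmetric errors if the exponent is at least $2$, or if the loss is piecewise linear and the ratio of its slopes is at least $3$. Both thresholds are best possible.
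\end{abstract}

\maketitle

\section{Introduction}\label{S1}
In many prediction problems, overestimation and underestimation have different costs. A common model is the loss
\begin{equation}\label{eq:two}
L(z)=\begin{cases}k_1\,\ell(z),& z\ge 0,\\ k_2\,\ell(-z),& z<0,\end{cases}
\end{equation}
where $k_1,k_2>0$ and $\ell\colon[0,\infty)\to[0,\infty)$ is a nonzero convex function with $\ell(0)=0$. If $\ell(z)=z^p$ with $p\ge1$, we call $L$ a \emph{power loss}. For regression with such losses, see Ref.~\cite{KB} for $p=1$, Ref.~\cite{NP} for $p=2$, and Ref.~\cite{BC} for general $\ell$. Another standard choice is the LINEX loss (see, e.g., Ref.~\cite{Ze}).

Suppose that a prediction $\hat y$ of $y$ is already given, and regard $\hat y-y$ as a random variable $Z$. The corrected prediction $\hat y+c$ incurs a loss with expected value and variance
\[
\mu(c):=\Ex[L(Z+c)],\qquad v(c):=\Va[L(Z+c)].
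\]
Let $C$ be the minimizer of $\mu$ (the one nearest to $0$, if there are several). For $p=1$ and a generalized Gaussian error, Yamaguchi, Yamaguchi and Nishii \cite{YYN} proved that
\begin{equation}\label{eq:old}
\Va[L(Z+C)]\le \Va[L(Z)],
\end{equation}
with equality only for $k_1=k_2$. Yamaguchi, Yamaguchi and Hori \cite{YYH} extended this, again for $p=1$, to every \emph{symmetric unimodal} $Z$, meaning that $Z$ has an even density which is nonincreasing on $(0,\infty)$. This is the strongest earlier result that we know. Here we strengthen the conclusion, enlarge the class of losses, and weaken the assumption on the error.

By a \emph{loss} we mean a convex function $L\colon\mathbb R\to[0,\infty)$ with $L(0)=0$ and $L(z)\to\infty$ as $|z|\to\infty$. We always assume that $\mu$ is finite everywhere. We call the pair $(L,Z)$ \emph{stabilizing} if, for every convex $\varphi\colon\mathbb R\to\mathbb R$,
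\[
\Phi_\varphi(c):=\Ex\bigl[\varphi\bigl(L(Z+c)-\mu(c)\bigr)\bigr]\in(-\infty,\infty]
\]
does not increase as $c$ moves from $0$ to $C$. In other words, the loss decreases in the dilation order (see Refs.~\cite{Hi} and \cite[Section~3.A]{SS}). This controls the variance, the semivariances, the absolute central moments of order at least $1$, and the centered exponential moments.

For $a>0$ and $t\ge0$, put
\[
D(c,a):=\frac{L(c+a)-L(c-a)}{2a},\qquad w(t):=\text{the length of }\{z: L(z)\le t\}.
\]
Our main result is the following.

\begin{thm}\label{thm:main}
Let $L$ be a loss with $L(z)\ge L(-z)$ for $z\ge0$. Then $(L,Z)$ is stabilizing for every symmetric unimodal $Z$ if and only if
\begin{equation}\label{eq:cond}
\begin{gathered}
L(c+b)-L(c-b)\ge D(c,a)\bigl\{2b-w(L(c+a))\bigr\}\\
\text{whenever } c<0,\ 0<a<b \text{ and } D(c,a)>0.
\end{gathered}
\end{equation}
If \eqref{eq:cond} holds, $Z$ is symmetric unimodal and $v$ is finite everywhere, then $v(c)$ strictly decreases as $c$ moves from $0$ to $C$. In particular, \eqref{eq:old} holds, with equality only if $C=0$.
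\end{thm}

Write $x_+:=\max\{x,0\}$. Since $w\ge0$, condition \eqref{eq:cond} follows from the simpler condition
\begin{equation}\label{eq:suff}
a\longmapsto D(c,a)_+\ \text{ is nondecreasing for every } c<0.
\end{equation}
The LINEX loss satisfies \eqref{eq:suff}. For the losses \eqref{eq:two}, the criterion becomes log-concavity.

\begin{cor}\label{cor:log}
Fix $\ell$, and let $L$ be given by \eqref{eq:two}. The following are equivalent:
\begin{enumerate}
\item $\log\ell$ is concave on $\{\ell>0\}$;
\item $(L,Z)$ is stabilizing for all $k_1,k_2$ and all symmetric unimodal $Z$;
\item $v(c)$ does not increase as $c$ moves from $0$ to $C$, for all $k_1,k_2$ and all bounded symmetric unimodal $Z$.
\end{enumerate}
\end{cor}

The assumption on the error is also necessary, in the following sense.

\begin{prop}\label{prop:error}
Let $Z$ have a positive continuous density and a finite mean. Then $Z$ is symmetric unimodal if and only if $(L,Z)$ is stabilizing for all losses \eqref{eq:two} with $\ell(z)=(z-e)_+$ and $e,k_1,k_2>0$.
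\end{prop}

For power losses, the reduction of the variance is at least a fixed multiple of the reduction of the squared expected value.

\begin{thm}\label{thm:size}
Let $L$ be a power loss with $k_1\ne k_2$, and let $Z$ be symmetric unimodal with $\Ex[|Z|^{2p}]<\infty$.
\begin{enumerate}
\item We have
\[
\Va[L(Z)]-\Va[L(Z+C)]\ge p\,\bigl(\Ex[L(Z)]^2-\Ex[L(Z+C)]^2\bigr).
\]
For each $p\ge1$, the factor $p$ is the largest one valid for all $k_1$, $k_2$ and $Z$.
\item If $p=1$ and $\delta:=(k_1-k_2)/(k_1+k_2)$, then
\[
\Va[L(Z)]-\Va[L(Z+C)]\ge \frac{6-\delta^2}{6-3\delta^2}\,\bigl(\Ex[L(Z)]^2-\Ex[L(Z+C)]^2\bigr),
\]
with equality if and only if $Z$ is uniformly distributed.
\end{enumerate}
\end{thm}

Finally, if we ask only for \eqref{eq:old}, then unimodality can often be dropped. In the next theorem the error may be discrete or multimodal.

\begin{thm}\label{thm:sym}
Let $L$ be a power loss with $\kappa:=\max\{k_1/k_2,\,k_2/k_1\}>1$. Consider the statement that \eqref{eq:old} holds for every $Z$ which is symmetric about $0$ and satisfies $\Ex[|Z|^{2p}]<\infty$.
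\begin{enumerate}
\item For $p=1$, it is true if and only if $\kappa\ge3$.
\item For $1<p<2$, it is true if $\kappa\ge5$, and false if $\kappa$ is sufficiently close to $1$.
\item For $p\ge2$, it is true for every $\kappa$.
\end{enumerate}
\end{thm}

We do not claim that the number $5$ is optimal. The proofs in \cite{YYN} and \cite{YYH} differentiate an explicit formula for $v(0)-v(C)$. We compare instead the average slopes of $L$ inside and outside its sublevel sets. For Theorem~\ref{thm:sym}, we separate the contributions of the modulus and the sign of $Z$. We use two classical tools: Khintchine's representation of unimodal laws and the single-crossing form of Chebyshev's covariance inequality.

Section~\ref{S2} fixes the setting. Section~\ref{S3} gives formulas for the expected value, the variance and their derivatives. Section~\ref{S4} proves the results above. It relies on two deterministic inequalities, established in Section~\ref{S5}, and on a moment calculation, carried out in Section~\ref{S6}.

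\section{Problem statement}\label{S2}
We compare the laws of $L(Z+c)$ for $c$ between $0$ and $C$. The number $C$ is well defined, because $\mu$ is finite, convex, and tends to $\infty$ as $|c|\to\infty$. Replacing $L(z)$, $Z$ and $c$ by $L(-z)$, $-Z$ and $-c$ leaves $L(Z+c)$ unchanged. Hence, for the losses \eqref{eq:two} and symmetric errors, we may and do assume that $k_1\ge k_2$. We write $L'$ for the right derivative of $L$, and put
\[
S(c,a):=\frac{L(c+a)+L(c-a)}2\qquad(a\ge0).
\]
This function is convex in $c$ and nondecreasing in $a$.

Khintchine's theorem (see, e.g., Ref.~\cite[Chapter~1]{DJ}) states that $Z$ is symmetric unimodal if and only if it has the law of $AU$, where $U$ is uniform on $[-1,1]$ and $A>0$ is independent of $U$. For such errors we take $Z=AU$.

We record the form of Chebyshev's inequality that we need.

\begin{lem}\label{lem:cheb}
Let $X$ take values in an interval on which functions $g$ and $G$ are defined. Suppose that $G$ is nondecreasing and that $g(X)$, $G(X)$ and $g(X)G(X)$ are integrable. Then $\Cov(g(X),G(X))\ge0$ in each of the following cases:
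\begin{enumerate}
\item $\Ex[g(X)]=0$, and $\{g<0\}$ lies to the left of $\{g>0\}$;
\item $\Ex[g(X)]\ge0$, and $g_+$ is nondecreasing.
\end{enumerate}
\end{lem}
\begin{proof}
In case (1) we may assume that both sets are nonempty, as otherwise $g(X)=0$ almost surely. There is then a constant $G_0$ with $g\cdot(G-G_0)\ge0$, and we take expectations. In case (2), apply (1) to $g-\Ex[g(X)]$.
\end{proof}

\section{Expected value and variance of the loss}\label{S3}
\subsection{Derivatives with respect to the correction}
Let $\mathcal F$ be the set of convex $C^1$ functions on $\mathbb R$ with bounded derivative. For $t>0$, put
\[
K(c,t):=\Cov\bigl(\mathbf 1\{L(Z+c)>t\},\,L'(Z+c)\bigr).
\]

\begin{lem}\label{lem:der}
Let $L$ be a loss and let $Z$ have a density. Then $\mu$ and all $\Phi_\varphi$ with $\varphi\in\mathcal F$ are differentiable, and $\mu'(c)=\Ex[L'(Z+c)]$. Moreover, for each $c$:
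\begin{enumerate}
\item $\Phi_\varphi'(c)\ge0$ for all $\varphi\in\mathcal F$ if and only if $K(c,t)\ge0$ for all $t>0$;
\item if $v$ is finite everywhere, then
\[
v'(c)=2\Cov\bigl(L(Z+c),L'(Z+c)\bigr)=2\int_0^\infty K(c,t)\,dt.
\]
\end{enumerate}
\end{lem}
\begin{proof}
For $|c|\le n$, convexity bounds both $L(z+c)$ and $|L'(z+c)|$ by $L(z+n+1)+L(z-n-1)$. For fixed $c$, the function $L$ is almost surely differentiable at $Z+c$. Thus dominated convergence lets us differentiate under the expectation. With $Y:=L(Z+c)$, this gives the formula for $\mu'$, the first formula for $v'$, and
\[
\Phi_\varphi'(c)=\Cov\bigl(\varphi'(Y-\mu(c)),\,L'(Z+c)\bigr).
\]
Let $\nu$ be the finite positive Stieltjes measure of $t\mapsto\varphi'(t-\mu(c))$ on $(0,\infty)$. Then $\varphi'(Y-\mu(c))=\varphi'(-\mu(c))+\int\mathbf 1\{Y>t\}\,\nu(dt)$, so Fubini's theorem gives
\[
\Phi_\varphi'(c)=\int K(c,t)\,\nu(dt).
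\]
This proves the ``if'' part of (1). The second formula for $v'$ follows in the same way. Finally, $K(c,\cdot)$ is right-continuous. If it is negative at a point, it is negative on an interval, and we can choose $\varphi\in\mathcal F$ whose measure $\nu$ is nonzero and supported there. Then $\Phi'_\varphi(c)<0$.
\end{proof}

For $Z=AU$, integrating over $U$ yields
\begin{equation}\label{eq:mix}
\mu'(c)=\Ex[D(c,A)],\qquad v'(c)=2\Ex[D(c,A)S(c,A)]-2\mu(c)\mu'(c),
\end{equation}
the latter when $v$ is finite everywhere. Suppose also that $L(z)\ge L(-z)$ for $z\ge0$. For $c\ge0$ we then have $L(c+a)\ge L(|c-a|)\ge L(c-a)$, so $\mu'(c)\ge0$. Therefore
\begin{equation}\label{eq:C}
C\le0,\qquad\text{and for } c<0,\quad C<c\iff\mu'(c)>0.
\end{equation}
In this situation, $(L,Z)$ is stabilizing exactly when every $\Phi_\varphi$ is nondecreasing on $[C,0]$.

\subsection{The piecewise linear loss}
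For $p=1$ we also need the following formulas, which are derived in Section~\ref{S6}.

\begin{lem}\label{lem:calc}
Let $p=1$, $k_1=1+\delta$ and $k_2=1-\delta$, where $0<\delta<1$. Suppose that $Z=AU$ has finite variance and that $C=-1$. Put $B:=\max\{A,1\}$, $H:=(1-A)_+$, $\xi:=\Ex[B]$ and $\eta:=\Ex[H]$. Then $\Ex[1/B]=\delta$, and
\begin{align*}
4\bigl(\mu(0)^2-\mu(C)^2\bigr)&=2\delta\xi-\delta^2-(2\xi\eta-\eta^2),\\
\Ex[L(Z)^2]-\Ex[L(Z+C)^2]&=2\delta\xi-1-\frac{\delta^2}{3}-\frac{2\delta}{3}\Ex[2H-H^2].
\end{align*}
\end{lem}

\section{Inequalities for the dispersion of the loss}\label{S4}
\subsection{Convex losses}
Theorem~\ref{thm:main} rests on the next lemma, whose proof is postponed to Section~\ref{S51}. Its point is that one number $\lambda$ works for all centered intervals at once.

\begin{lem}\label{lem:slope}
Let $L$ be a loss satisfying \eqref{eq:cond}. Fix $c<0$ and $t>0$, and put $h(z):=L(z+c)$ and $I:=\{h\le t\}$. There is $\lambda\in[0,t/(2|c|)]$ such that, for every $b>0$,
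\begin{align}
\int_{[-b,b]\cap I}(h'(z)-\lambda)\,dz&\le0,\label{eq:in}\\
\int_{[-b,b]\setminus I}(h'(z)-\lambda)\,dz&\ge0\qquad\text{if }\lambda>0.\label{eq:out}
\end{align}
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Sufficiency.} Assume \eqref{eq:cond}, and let $Z=AU$. We may assume that $C<0$. Fix $c\in(C,0)$ and $t>0$. Take $h$, $I$ and $\lambda$ from Lemma~\ref{lem:slope}, and put $P:=\Pb(Z\in I)$. Dividing \eqref{eq:in} by $2b$ and averaging over $b=A$, we get $\Ex[h'(Z);Z\in I]\le\lambda P$. Hence
\begin{equation}\label{eq:Klow}
K(c,t)=\mu'(c)P-\Ex[h'(Z);Z\in I]\ge(\mu'(c)-\lambda)P.
\end{equation}
If $\lambda=0$, this is nonnegative by \eqref{eq:C}. If $\lambda>0$, then \eqref{eq:out} gives $\Ex[h'(Z);Z\notin I]\ge\lambda(1-P)$, and so
\[
K(c,t)=P\,\Ex[h'(Z);Z\notin I]-(1-P)\Ex[h'(Z);Z\in I]\ge0.
\]
By Lemma~\ref{lem:der}, $\Phi_\varphi$ is nondecreasing on $[C,0]$ for $\varphi\in\mathcal F$. A Lipschitz convex function is a uniform limit of members of $\mathcal F$, by mollification. Any convex function is an increasing limit of Lipschitz convex functions. Monotone convergence therefore extends the conclusion to all convex $\varphi$.

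\emph{Strictness.} Let $c\in(C,0)$. Since $\mu'(c)>0$, we have $\Pb(Z>|c|)>0$, so the density of $Z$ is positive on $(0,|c|]$. As $I$ is a neighborhood of $|c|$, we get $P>0$. For $t<2|c|\mu'(c)$ we have $\lambda<\mu'(c)$, and \eqref{eq:Klow} gives $K(c,t)>0$. Thus $v'(c)>0$ by Lemma~\ref{lem:der}(2).

\emph{Necessity.} Suppose that \eqref{eq:cond} fails at $(c,a,b)$. Put $h(z):=L(z+c)$ and $t:=h(a)$. Since $h(a)>h(-a)\ge0$, we have $t>0$ and $\{h\le t\}=[-\alpha,a]$ with $\alpha>a$. If $b\le\alpha$, convexity would give
\[
h(b)-h(-b)\ge h(b)-h(a)\ge D(c,a)(b-a)\ge D(c,a)(2b-a-\alpha),
\]
which is the inequality in \eqref{eq:cond}. Hence $b>\alpha$. Let $Z=AU$ with $\Pb(A=b)=\varepsilon$ and $\Pb(A=a)=1-\varepsilon$. The event $h(Z)>t$ requires $A=b$, and $h(-\alpha)=h(a)$. Therefore
\[
K(c,t)=\frac{\varepsilon}{2b}\bigl\{h(b)-h(-b)-\mu'(c)(2b-w(t))\bigr\}.
\]
As $\varepsilon\downarrow0$, we have $\mu'(c)\to D(c,a)>0$. For small $\varepsilon$, it follows that $C<c<0$ and $K(c,t)<0$. By Lemma~\ref{lem:der}(1), $(L,Z)$ is not stabilizing.
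\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:log}]
Assume (1), and let $c=-s<0$. We have $D(c,a)\le0$ unless $a>s$ and $\ell(a-s)>0$. On the half-line of such $a$,
\[
D(c,a)=\frac{\ell(a-s)}{2a}\left(k_1-k_2\frac{\ell(a+s)}{\ell(a-s)}\right).
\]
The first factor is positive and nondecreasing, because so are $\ell(a-s)/(a-s)$ and $(a-s)/a$. The second factor is nondecreasing by log-concavity. Thus \eqref{eq:suff} holds, and Theorem~\ref{thm:main} gives (2). Clearly (2) implies (3).

Suppose that (1) fails. By continuity, midpoint concavity fails too. So there are $x,s>0$ with $\ell(x)>0$, and $k_1,k_2>0$, such that
\[
1<\frac{\ell(x+2s)}{\ell(x)}<\frac{k_1}{k_2}<\frac{\ell(x+4s)}{\ell(x+2s)}.
\]
Put $c:=-s$, $a:=x+s$ and $b:=x+3s$. Then $D(c,a)>0>D(c,b)$ and $S(c,a)<S(c,b)$. Let $Z=AU$, where $A$ takes the values $a$ and $b$ with probabilities chosen so that $\mu'(c)=0$. By \eqref{eq:mix},
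\[
v'(c)=2\Pb(A=a)D(c,a)\{S(c,a)-S(c,b)\}<0.
\]
After a small increase of $\Pb(A=a)$, we have $\mu'(c)>0$ and still $v'(c)<0$. By \eqref{eq:C}, statement (3) fails.
\end{proof}

\begin{exa}
Corollary~\ref{cor:log} applies to $\ell(z)=z^p$ for every $p\ge1$, and to $\ell(z)=(z-e)_+$. It also applies to Huber's function $\ell(z)=\int_0^z\min\{u,e\}\,du$ with $e>0$, for which $\ell'/\ell$ equals $2/z$ on $(0,e]$ and $1/(z-e/2)$ on $[e,\infty)$. The LINEX loss $L(z)=\exp(kz)-kz-1$ with $k>0$ satisfies $L(z)\ge L(-z)$ for $z\ge0$. It satisfies \eqref{eq:suff} because
\[
D(c,a)=\exp(kc)\,\frac{\sinh(ka)}{a}-k.
\]
\end{exa}

For $p=1$ we have $\mu'(0)=(k_1-k_2)/2$, so $C=0$ exactly when $k_1=k_2$. Thus Theorem~\ref{thm:main} contains the variance inequalities of \cite{YYN} and \cite{YYH}, with their equality case.

\begin{proof}[Proof of Proposition~\ref{prop:error}]
The ``only if'' part follows from Corollary~\ref{cor:log}. For the converse, let $f$ be the density, and fix $|x_1|<x_2$. Put $c:=-(x_1+x_2)/2<0$ and $e:=(x_2-x_1)/2>0$, so that
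\[
L(z+c)=k_1(z-x_2)_++k_2(x_1-z)_+.
\]
Choose $k_1,k_2>0$ with $k_1\Pb(Z>x_2)=k_2\Pb(Z<x_1)$. Then $\mu'(c)=0$. Since $f>0$, the function $\mu'$ is strictly increasing, so $C=c$. By hypothesis, $\Phi_\varphi'(C)\ge0$ for all $\varphi\in\mathcal F$. Lemma~\ref{lem:der}(1) now gives, as $t\downarrow0$,
\[
0\le K(C,t)=k_1\Pb\Bigl(Z>x_2+\frac t{k_1}\Bigr)-k_2\Pb\Bigl(Z<x_1-\frac t{k_2}\Bigr)=t\{f(x_1)-f(x_2)\}+o(t).
\]
The family of losses is invariant under reflection, so the same argument applies to $-Z$. Hence $f(x_1)\ge f(x_2)$ whenever $|x_1|<|x_2|$. By continuity, $f$ is even and nonincreasing on $(0,\infty)$.
\end{proof}

\subsection{The size of the reduction}
We now combine the formulas of Section~\ref{S3} with the homogeneity of the power loss.

\begin{proof}[Proof of Theorem~\ref{thm:size}]
Let $k_1>k_2$ and $Z=AU$. Then $\mu'(0)>0$, so $C<0$.

(1) Fix $c\in(C,0)$, and put $h(z):=L(z+c)$. The average of $(zh(z))'$ over $[-a,a]$ is $S(c,a)$, and $(z+c)h'(z)=p\,h(z)$. Hence
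\[
\Ex[S(c,A)]=\Ex[h(Z)+Zh'(Z)]=(1+p)\mu(c)+|c|\mu'(c).
\]
By the proof of Corollary~\ref{cor:log}, $L$ satisfies \eqref{eq:suff}. So Lemma~\ref{lem:cheb}(2) gives $\Ex[D(c,A)S(c,A)]\ge\mu'(c)\Ex[S(c,A)]$. With \eqref{eq:mix}, we obtain $v'(c)\ge2p\mu(c)\mu'(c)+2|c|\mu'(c)^2$, and therefore
\begin{equation}\label{eq:rem}
v(0)-v(C)\ge p\bigl(\mu(0)^2-\mu(C)^2\bigr)+2\int_C^0|c|\,\mu'(c)^2\,dc.
\end{equation}
This proves the inequality.

For $Z=U$, the variable $A$ is constant, so \eqref{eq:rem} is an equality. In this case $|C|\le1$, and the last term is at most
\[
2\mu'(0)\bigl(\mu(0)-\mu(C)\bigr)\le\frac{2\mu'(0)}{\mu(0)}\bigl(\mu(0)^2-\mu(C)^2\bigr).
\]
Here $\mu'(0)/\mu(0)=(p+1)(k_1-k_2)/(k_1+k_2)$, which tends to $0$ as $k_1/k_2\downarrow1$. So the factor $p$ cannot be increased.

(2) By rescaling $L$ and $Z$, we may work in the setting of Lemma~\ref{lem:calc}. Jensen's inequality gives $\delta\xi\ge1$, with equality only if $B$ is constant. It also gives $\Ex[2H-H^2]\le2\eta-\eta^2$. Since $\xi\ge1/\delta>1$ and $0\le\eta<1$, we have
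\[
2\xi\eta-\eta^2\ge\xi(2\eta-\eta^2)\ge(2\eta-\eta^2)/\delta.
\]
Put $\theta:=(3-\delta^2)/(6-3\delta^2)<1$. Then
\begin{gather*}
4\theta-1=\frac{6-\delta^2}{6-3\delta^2},\qquad \theta(2-\delta^2)=1-\frac{\delta^2}3,\\
\theta-\frac{2\delta^2}3=\frac{(1-\delta^2)(3-2\delta^2)}{6-3\delta^2}>0.
\end{gather*}
By Lemma~\ref{lem:calc}, the difference of the two sides of the asserted inequality is
\begin{align*}
&\Ex[L(Z)^2]-\Ex[L(Z+C)^2]-4\theta\bigl(\mu(0)^2-\mu(C)^2\bigr)\\
&\qquad=2(1-\theta)(\delta\xi-1)+\theta(2\xi\eta-\eta^2)-\frac{2\delta}3\Ex[2H-H^2]\\
&\qquad\ge2(1-\theta)(\delta\xi-1)+\frac1\delta\Bigl(\theta-\frac{2\delta^2}3\Bigr)(2\eta-\eta^2)\ \ge\ 0.
\end{align*}
Equality forces $\eta=0$ and $\delta\xi=1$, so $A=B$ is constant and $Z$ is uniform. Conversely, if $Z$ is uniform, then $A$ is constant. In that case $\Ex[1/B]=\delta$ gives $A=1/\delta$, and the difference vanishes.
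\end{proof}

\subsection{Errors that are not unimodal}
Let $L$ be the power loss with $k_1=\kappa>1$ and $k_2=1$. For $r\ge0$, put
\[
N(r):=(\kappa-1)r^p+L(r-1)-L(-r-1),\qquad \psi(r):=\frac{L'(r-1)+L'(-r-1)}{p}.
\]
Theorem~\ref{thm:sym} needs the following lemma, which is proved in Section~\ref{S52}.

\begin{lem}\label{lem:power}
Let $p>1$. There is $r_0>1$ such that $\psi(r)$ has the sign of $r-r_0$. If $p\ge2$ or $\kappa\ge5$, there is a constant $\lambda>0$ such that $N(r)\ge\lambda\psi(r)$ for all $r\ge0$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:sym}]
We may take $k_1=\kappa$ and $k_2=1$. We begin with the positive statements. By symmetry, the right derivative $\Ex[L'(Z)]$ of $\mu$ at $0$ is nonnegative, so $C\le0$. The case $C=0$ is trivial. Otherwise we rescale $Z$ so that $C=-1$.

Write $Z=\sigma R$, where $R\ge0$ and $\sigma$ is an independent uniform sign. Put $T(c,r):=\{L(c+r)-L(c-r)\}/2$. Then $L(Z+c)=S(c,R)+\sigma T(c,R)$, whence
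\[
v(c)=\Va[S(c,R)]+\Ex[T(c,R)^2].
\]
Define
\begin{gather*}
\Delta(r):=S(0,r)-S(-1,r),\qquad \Sigma(r):=S(0,r)+S(-1,r),\\
M(r):=T(0,r)-T(-1,r).
\end{gather*}
Since $T(0,r)+T(-1,r)=N(r)/2$, we have
\begin{equation}\label{eq:split}
v(0)-v(-1)=\Cov(\Delta(R),\Sigma(R))+\tfrac12\Ex[M(R)N(R)].
\end{equation}
We show that both terms are nonnegative.

We have $\Delta(0)=-1$. For $r>0$, homogeneity gives
\[
\Delta(r)=r^{p-1}\,\frac{S(0,1)-S(-1/r,1)}{1/r}.
\]
The quotient is the slope of the convex function $S(\cdot,1)$ over $[-1/r,0]$, so it is nondecreasing in $r$. Hence $\Delta_+$ is nondecreasing. Also, $\Ex[\Delta(R)]=\mu(0)-\mu(C)\ge0$, and $\Sigma$ is nondecreasing. By Lemma~\ref{lem:cheb}(2), the first term of \eqref{eq:split} is nonnegative.

Next, $2M(r)=d(r)-d(-r)$, where $d(z):=L(z)-L(z-1)$ is nondecreasing. So $M$ is nonnegative and nondecreasing. If $p=1$ and $\kappa\ge3$, then $N\ge0$, because
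\[
N(r)=(\kappa-3)r\quad(r\le1),\qquad N(r)=2(\kappa-1)r-\kappa-1\ge\kappa-3\quad(r\ge1).
\]
If $p>1$, then $L$ and $\mu$ are differentiable, and $\mu'(-1)=0$ means that $\Ex[\psi(R)]=0$. When $p\ge2$ or $\kappa\ge5$, Lemmas~\ref{lem:power} and \ref{lem:cheb}(1) give
\[
\Ex[M(R)N(R)]\ge\lambda\Ex[M(R)\psi(R)]\ge0.
\]
This proves \eqref{eq:old} in all the asserted cases.

For the negative statements, let $Z=\pm1$ with equal probabilities, so that $v(0)=(\kappa-1)^2/4$. If $p=1$, then $C=-1$ and $v(C)=1$. Thus \eqref{eq:old} fails for $1<\kappa<3$. If $1<p<2$, put $\rho:=\kappa^{-1/(p-1)}$. The equation $\mu'(C)=0$ gives $1+C=\rho(1-C)$. So $L(Z+C)$ takes the values $(1-C)^p$ and $\rho(1-C)^p$, and
\[
\sqrt{\frac{v(C)}{v(0)}}=\frac{1-\rho}{\kappa-1}\left(\frac2{1+\rho}\right)^p\longrightarrow\frac1{p-1}>1\qquad(\kappa\downarrow1).\qedhere
\]
\end{proof}

\section{Inequalities for convex functions and power functions}\label{S5}
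This section supplies the two deterministic lemmas used in Section~\ref{S4}.

\subsection{Inequalities for the slopes of a convex function}\label{S51}
\begin{proof}[Proof of Lemma~\ref{lem:slope}]
Write $I=[-\alpha,\beta]$, where $\alpha$ may have either sign. Then $h(-\alpha)=h(\beta)=t$ and $-\alpha<|c|<\beta$. Define
\[
\lambda:=\sup_{0<a\le\beta}D(c,a)_+.
\]
Suppose that $a\le\beta$ and $D(c,a)>0$. Since $h$ is nonincreasing on $(-\infty,|c|]$, we have $a>|c|$. Hence $h(a)\le t$ and $D(c,a)\le t/(2|c|)$. This shows that $\lambda\le t/(2|c|)$.

To prove \eqref{eq:in}, put $J:=[-b,b]\cap I$. We may assume that $J$ has positive length. If its left endpoint is $-\alpha$, then $\int_Jh'\le0$, because $h\le t=h(-\alpha)$ on $J$. Otherwise $J=[-b,\min\{b,\beta\}]$. If $b\le\beta$, the average of $h'$ over $J$ is $D(c,b)\le\lambda$. If $b>\beta$, it is at most the average over $[-\beta,\beta]$, which is $D(c,\beta)\le\lambda$. This proves \eqref{eq:in}.

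Now let $\lambda>0$. We first show that $h(-\beta)<h(\beta)$, so that $\alpha>\beta$. Choose $a\le\beta$ with $D(c,a)>0$. If $a=\beta$, we are done. If $a<\beta$, then $h(\beta)>h(a)$ by convexity. Suppose that $h(-\beta)\ge h(\beta)$. Then the compact interval $\{h\le h(a)\}$ contains $a$ but neither $\beta$ nor $-\beta$, so $w(h(a))<2\beta$. Condition \eqref{eq:cond} with $b=\beta$ now gives $h(\beta)>h(-\beta)$, a contradiction.

It remains to check \eqref{eq:out}. For $b\le\beta$, the set $[-b,b]\setminus I$ is empty. For $\beta<b\le\alpha$, it equals $(\beta,b]$. On this set $h'\ge\lambda$, because $\lambda$ is a supremum of slopes of chords lying to the left of $\beta$. For $b>\alpha$, the set has measure $2b-w(t)$, and the integral of $h'$ over it is $h(b)-h(-b)$. Take any $a\le\beta$ with $D(c,a)>0$. Since $h(a)\le t$, condition \eqref{eq:cond} gives
\[
h(b)-h(-b)\ge D(c,a)\{2b-w(h(a))\}\ge D(c,a)\{2b-w(t)\}.
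\]
Taking the supremum over such $a$, we obtain \eqref{eq:out}.
\end{proof}

\subsection{Inequalities for power functions}\label{S52}
\begin{proof}[Proof of Lemma~\ref{lem:power}]
Put $q:=p-1>0$. For $0\le r\le1$,
\[
\psi(r)=-(1-r)^q-(1+r)^q,\qquad N(r)=(\kappa-1)r^p+(1-r)^p-(1+r)^p,
\]
and for $r\ge1$,
\[
\psi(r)=\kappa(r-1)^q-(r+1)^q,\qquad N(r)=(\kappa-1)r^p+\kappa(r-1)^p-(r+1)^p.
\]
The first assertion holds with $r_0$ defined by $(r_0-1)/(r_0+1)=\kappa^{-1/q}$.

\emph{The case $p\ge2$.} We take $\lambda=2r_0$. For $r\le1$,
\[
N(r)\ge-(1+r)^p\ge-2(1+r)^q\ge2\psi(r)\ge2r_0\psi(r).
\]
For $r>1$, expansion gives
\begin{align*}
N(r)-2r\psi(r)&=(\kappa-1)\bigl\{r^p-(r^2-1)(r-1)^{p-2}\bigr\}\\
&\quad+(r^2-1)\bigl\{(r+1)^{p-2}-(r-1)^{p-2}\bigr\}\ge0.
\end{align*}
Since $(r-r_0)\psi(r)\ge0$, we again have $N(r)\ge2r_0\psi(r)$.

\emph{The case $1<p<2$ and $\kappa\ge5$.} We take $\lambda=1/2$. On $[0,1]$, the function $\psi$ increases from $-2$ to $-2^q$. Hence, for $r\le1$,
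\[
N(r)=(\kappa-1)r^p+p\int_0^r\psi(u)\,du\ge4r^p-2pr\ge-2q\,2^{-1/q}\ge-q,
\]
where we used that $4r^p-2pr$ is smallest when $r^q=1/2$. As $2^{q-1}\ge1+(q-1)\log2\ge q$, we get $N(r)\ge-2^{q-1}\ge\psi(r)/2$.

For $r\ge1$, put $x:=r-1$. Then
\[
N(r)-\tfrac12\psi(r)=\bigl\{(\kappa-1)r^p-(r+1)^p\bigr\}+\tfrac12(r+1)^q-\kappa x^q\bigl(\tfrac12-x\bigr).
\]
The expression in braces is at least $(\kappa-1-2^p)r^p\ge\kappa-1-2^p$. The function $x^q(\frac12-x)$ is largest at $x=q/(2p)\le1/4$, so it is at most $4^{-q}/2$. With $u:=2^q\in(1,2)$, we find
\[
N(r)-\tfrac12\psi(r)\ge\kappa\Bigl(1-\frac1{2u^2}\Bigr)-1-\frac{3u}2\ge4-\frac5{2u^2}-\frac{3u}2.
\]
The last function is concave in $u$, and it equals $0$ at $u=1$ and $3/8$ at $u=2$. It is therefore nonnegative on $[1,2]$.
\end{proof}

\section{Calculation of the moments of the piecewise linear loss}\label{S6}
We finish by proving Lemma~\ref{lem:calc}. Here $L(z)=|z|+\delta z$. Given $A=a$, the error $Z$ is uniform on $[-a,a]$. Note that $A=B-H$.

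\subsection{Expected value of the loss}
For $a\ge1$, we have $D(-1,a)=\delta-1/a$ and
\[
\Ex[L(Z-1)\mid A=a]=\frac{(1+\delta)(a-1)^2+(1-\delta)(a+1)^2}{4a}=\frac a2+\frac1{2a}-\delta.
\]
For $a\le1$, these two quantities equal $\delta-1$ and $1-\delta$, which are their values at $a=1$. Hence $\mu'(-1)=0$ gives $\Ex[1/B]=\delta$, and
\[
\mu(C)=\frac{\xi-\delta}2,\qquad \mu(0)=\frac{\Ex[A]}2=\frac{\xi-\eta}2.
\]
The first displayed formula of the lemma follows.

\subsection{Second moment of the loss}
Put $Q(a):=\Ex[L(Z)^2-L(Z-1)^2\mid A=a]$. For $a\ge1$,
\begin{align*}
Q(a)&=\frac{(1+\delta^2)a^2}3-\frac{(1+\delta)^2(a-1)^3+(1-\delta)^2(a+1)^3}{6a}\\
&=2\delta a+\frac{2\delta}{3a}-1-\delta^2.
\end{align*}
For $a\le1$,
\[
Q(a)=\frac{(1+\delta^2)a^2}3-(1-\delta)^2\Bigl(1+\frac{a^2}3\Bigr)=Q(1)-\frac{2\delta}3(1-a^2).
\]
Thus $Q(A)=Q(B)-\frac{2\delta}3(2H-H^2)$. Taking expectations and using $\Ex[1/B]=\delta$, we obtain
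\[
\Ex[L(Z)^2]-\Ex[L(Z+C)^2]=2\delta\xi-1-\frac{\delta^2}3-\frac{2\delta}3\Ex[2H-H^2],
\]
which is the second formula. \qed

\end{document}
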